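# Image Reconstruction from Random Convolutions without Logarithmic Oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract**—Double random projection recovers a nearly low-rank image from a few random combinations of its rows and of its columns. We study the case in which each projection is a convolution with one point spread function (PSF), read at randomly placed detectors. At rank $k$, order $k\log k$ detectors are needed in the worst case when the scene fills the period of the convolution. We show that an empty margin around the scene removes the logarithm. Suppose the PSF has random Fourier phases and the scene fills at most a fraction $\theta<1$ of the period. Then, on any fixed $k$-dimensional space of scenes, $s$ normalized readings have smallest singular value at least $\sqrt{1-\theta}-\sqrt{k/s}-o(1)$. This holds with probability tending to one as $s\to\infty$, uniformly in the image size. The term $\sqrt{1-\theta}$ cannot be improved, and the bound tends to the Gaussian value as $\theta\to0$. For fixed $\theta$, fixed failure probability and noiseless data, two nonnegative PSFs therefore give relative-error low-rank reconstruction with the same orders of measurements as Gaussian matrices.

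**Index Terms**—random projection, random convolution, point spread function, low-rank approximation, smallest singular value.

## I. INTRODUCTION

A matrix $A\in\mathbb R^{m\times n}$ that is close to rank $k$ can be reconstructed from two random projections,

$$B_1=P_1^TA,\qquad B_2=AP_2, \tag{1}$$

where $P_1\in\mathbb R^{m\times k_1}$ and $P_2\in\mathbb R^{n\times k_2}$. Zhang and Plemmons [1] proposed (1) as an imaging architecture, called double random projection (DRP), and gave two non-iterative reconstruction algorithms. With Gaussian matrices, $k_1,k_2=O(k)$ suffice to come within a constant factor of the error of the truncated singular-value decomposition $A_k$ [2], [3].

An optical system more naturally performs a convolution $H$ with a nonnegative point spread function (PSF), followed by a sampling operator $R$,

$$P^T=RH. \tag{2}$$

The coded-aperture camera of Marcia and Willett [4] has this form. The paper [1] cites that camera as motivation and raises the implementation of DRP by PSFs, but its analysis concerns matrices with independent entries. In (2), all rows are shifts of a single vector.

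The standard random model for (2) is Romberg's random convolution [5], in which the PSF has random Fourier phases. In the Fourier basis it becomes a subsampled randomized Fourier transform, a type of sketch used for low-rank approximation since Woolfe, Liberty, Rokhlin and Tygert [6]. For a transform of length $N$, the classical guarantee requires

$$s=O\big((k+\log N)\log k\big) \tag{3}$$

samples, and a coupon-collector example shows that order $k\log k$ is necessary [7], [8]. There are sparse and fast sketches that avoid the logarithm [9], but they do not have the form (2).

We show that the logarithm disappears once the scene leaves a fixed fraction of the period empty. Suppose the scene fills at most a fraction $\theta$ of the period, and let $V$ be an orthonormal basis of any fixed $k$-dimensional space of scenes. For one random convolution read at $s$ random detectors, the normalized measurement matrix $S$ satisfies

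$$\sigma_{\min}(SV)\ \ge\ \sqrt{1-\theta}-\sqrt{k/s}-o(1) \tag{4}$$

with probability tending to one as $s\to\infty$. With ordinary zero padding by a factor of two, any fixed ratio $s/k>2$ is enough. As $\theta\to0$, the bound becomes $1-\sqrt{k/s}$, which is the limit for a Gaussian matrix [10]. To our knowledge, no bound $s=O(k)$ valid for every subspace was known for a single convolution of length proportional to the scene.

The smallest singular value is what governs low-rank approximation. It gives constant-factor errors [11], and together with a matrix product estimate it gives relative errors [12], [13]. We deduce that both algorithms of [1] work with nonnegative PSFs at the Gaussian orders of measurements.

The proof rests on a general bound for sample covariance matrices. It uses the barrier method of Batson, Spielman and Srivastava [14], in the random form introduced by Srivastava and Vershynin [15]. Chafaï and Tikhomirov [16] obtained the sharp lower edge by this method under a tail condition on all projections of the sampled vector. These results need each one-dimensional marginal to carry its variance at a bounded height, as does the small-ball method [17]. We allow that height to grow polynomially with the number of samples. The new step is to control the resolvent at almost every possible sample vector, in addition to its trace. For convolutions, the hypothesis is verified by the chaining bound of Krahmer, Mendelson and Rauhut [18], with a Maurey covering argument as in [19].

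Section II gives the model and the main theorems. Section III presents two examples, which show the roles of the margin and of irregular detector placement. Section IV discusses limitations, and the appendices contain the two main proofs.

## II. METHOD

We write $\|\cdot\|$ for the Euclidean and operator norms. For a matrix $B$, $\sigma_{\min}(B)$ is the minimum of $\|Bu\|$ over unit vectors $u$. Unless stated otherwise, $C$ and $c$ are positive absolute constants.

### A. Double Random Projection with Point Spread Functions

Let $G$ be a finite abelian group with $N$ elements, such as $\mathbb Z_N$ for a line of pixels or $\mathbb Z_{N_1}\times\mathbb Z_{N_2}$ for a plane. The scene occupies a set $X\subset G$, and signals on $X$ are extended by zero. We call $|X|/N$ the *fill factor*.

The *random-phase PSF* is

$$h=\frac1N\sum_\chi\xi_\chi\,\chi, \tag{5}$$

where $\chi$ runs over the characters of $G$. The coefficient $\xi_\chi$ is a uniform sign if $\chi$ is real, and is uniform on the unit circle otherwise. The coefficients are independent apart from the relation $\xi_{\bar\chi}=\overline{\xi_\chi}$. Thus $h$ is real, and $Hv=h*v$ defines an orthogonal matrix.

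Choose detector positions $x_1,\dots,x_s$ independently and uniformly from $G$, independently of $h$. Let $R$ restrict a signal to these positions, and put

$$S=\sqrt{N/s}\,RH. \tag{6}$$

To make the PSF nonnegative, add the constant $\gamma=\max(\|h\|_\infty,2/N)$. The readings are then $y=\sqrt{N/s}\,R\big((h+\gamma)*v\big)$. After acquisition we subtract a multiple of their average $\bar y$, and define

$$P^Tv=y-\omega\bar y\,\mathbf 1,\qquad \omega=\frac{\gamma N}{\gamma N+\xi_1}\in(0,2]. \tag{7}$$

Here $\xi_1=\pm1$ is the coefficient of the trivial character. We call (7) a *PSF projection with $s$ detectors*. It uses one nonnegative PSF and needs no reference exposure.

The two reconstructions below are Algorithms 1 and 2 of [1], with $Q$ taken to span the whole range of $B_2$.

**Algorithm 1: DRP with two PSFs**

**Input:** $B_1=P_1^TA$ and $B_2=AP_2$. Here $P_1$ and $P_2$ are independent PSF projections with $k_1$ and $k_2$ detectors, for scenes of $m$ and $n$ pixels.

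**Output:** a matrix $\hat A$ of rank at most $k$, or a matrix $\tilde A$ of rank at most $k_2$.

1. Let $\hat V$ contain the $k$ leading right singular vectors of $B_1$. Set $\hat A=B_2(\hat V^TP_2)^\dagger\hat V^T$.
2. Alternatively, let $Q$ be an orthonormal basis of the range of $B_2$. Set $\tilde A=Q(P_1^TQ)^\dagger B_1$.

### B. The Smallest Singular Value

**Definition 1.** The *frequency coherence* of a matrix $V\in\mathbb R^{N\times k}$ with orthonormal columns is

$$\mu(V)=\max_\chi\ell_\chi,\qquad \ell_\chi=\frac1N\|V^T\chi\|^2. \tag{8}$$

The numbers $\ell_\chi$ lie in $[0,1]$ and sum to $k$. The coherence equals one exactly when the complex span of $V$ contains a pure frequency. A margin rules this out for all subspaces at once.

**Proposition 1.** *If the columns of $V$ are supported in $X$, then $\mu(V)\le|X|/N$.*

*Proof.* We have $\|V^T\chi\|^2=\|V^T(\chi1_X)\|^2\le\|\chi1_X\|^2=|X|$. ∎

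**Theorem 1.** *Let $G$ be any finite abelian group, and let $V\in\mathbb R^{N\times k}$ be a fixed matrix with orthonormal columns. For $s\ge3$ and $0<\epsilon<1$, the matrix (6) satisfies*

$$\sigma_{\min}(SV)\ \ge\ \sqrt{1-\mu(V)}-\sqrt{k/s}-\epsilon \tag{9}$$

*with probability at least $1-C\epsilon^{-22}(\log s)^{10}/s$.*

Theorem 1 is proved in Appendix B. Together with Proposition 1, it gives (4).

**Remark 1.** The failure probability does not depend on $N$, $k$ or $V$. In particular, the term $\log N$ in (3) disappears as well.

**Remark 2.** For $G=\mathbb Z_2^p$ we have $H=WDW$, where $W$ is the normalized Hadamard matrix and $D$ is a diagonal matrix of random signs. Taking $V=WU$ shows that (9) holds for the subsampled randomized Hadamard transform $\sqrt{N/s}\,RWDU$, with $\mu$ the largest squared row norm of the orthonormal matrix $U$. This transform can therefore need more than $O(k)$ rows for a lower bound only when the subspace nearly contains a coordinate vector.

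The main tool is the following theorem, which does not involve convolutions.

**Theorem 2.** *Let $0<a\le1$ and $\tau\ge1$. Let $\phi$ be a random vector in $\mathbb R^k$ such that $\|\phi\|^2\le\kappa$ almost surely and*

$$\mathbb E\min\big(\langle\phi,u\rangle^2,\tau\big)\ge a\quad\text{for every unit vector }u. \tag{10}$$

*Let $\phi_1,\dots,\phi_s$ be independent copies of $\phi$, where $s\ge3$ and $as>\kappa$. Then, for $0<\zeta<1$,*

$$\lambda_{\min}\Big(\frac1s\sum_{i=1}^s\phi_i\phi_i^T\Big)\ \ge\ \big(\sqrt a-\sqrt{\kappa/s}\big)^2-5\zeta \tag{11}$$

*with probability at least $1-26\,\tau^2(\log s)^2/(\zeta^7s)$.*

Theorem 2 is proved in Appendix A.

**Remark 3.** The coupon-collector example is the vector $\sqrt k\,e_j$ with $j$ uniform, and it needs $\tau$ of order $k$ in (10) when $a$ is fixed. Theorem 2 shows that no logarithmic oversampling is needed once $\tau=o(\sqrt s/\log s)$. It assumes neither independent coordinates nor concentration of quadratic forms.

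### C. Passing to a Nonnegative PSF

We next show that the offset in (7) has a negligible effect on least-squares problems.

**Lemma 1.** *For $\theta,\beta\in(0,1)$ there is a constant $K=K(\theta,\beta)$ with the following property. Let $0<\epsilon\le1$, and let $P$ be a PSF projection with fill factor at most $\theta$ and $s\ge Kk/\epsilon$ detectors. Fix a matrix $V$ with at most $k$ orthonormal columns supported in the scene. Fix a matrix $Z$, and put $E=(I-VV^T)Z$. With probability at least $1-\beta$,*

$$\sigma_{\min}^2(P^TV)\ge\frac{1-\theta}2,\qquad \|P^TE\|_F\le2\|E\|_F, \tag{12}$$

$$\|Z-V(P^TV)^\dagger P^TZ\|_F^2\le(1+\epsilon)\|E\|_F^2. \tag{13}$$

*Proof.* Let $e\in\mathbb R^N$ and $f\in\mathbb R^s$ be the normalized all-ones vectors, and put $z=S^Tf-\xi_1e$. The matrix of raw readings is $S+\gamma Nfe^T$, and (7) multiplies it on the left by $I-\omega ff^T$. Hence

$$P^T=S-\omega fz^T,\qquad PP^T=S^TS-\omega\xi_1(ez^T+ze^T)-\omega(2-\omega)zz^T. \tag{14}$$

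Normalize so that $\|E\|_F=1$; if $E=0$, only the first bound in (12) is needed. Given $h$, each of

$$V^Tz,\qquad E^Tz,\qquad V^TS^TSE,\qquad \|SE\|_F^2-1 \tag{15}$$

is an average of $s$ independent centered terms, one for each detector. The first two have mean square norms at most $k/s$ and $1/s$.

By the representation (24) in Appendix B, each row $r^T$ of $\sqrt N H$ satisfies $\mathbb E\|B^Tr\|^4\le3\|B\|_F^4$ for every fixed $B$. By Cauchy–Schwarz, the last two quantities in (15) have mean square norms at most $3k/s$ and $3/s$.

Put $\eta^2=24k/(\beta s)$. By Markov's inequality, all four quantities have Frobenius norm at most $\eta$, except with probability $\beta/2$. For large $K$, Theorem 1 and Proposition 1 give $\sigma_{\min}^2(SV)\ge\frac34(1-\theta)$, except with probability $\beta/2$. When $\eta\le1$, (14) now yields

$$\sigma_{\min}^2(P^TV)\ge\tfrac34(1-\theta)-5\eta,\qquad \|P^TE\|_F\le1+3\eta,\qquad \|V^TPP^TE\|_F\le6\eta.$$

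For large $K$ this proves (12). The left side of (13) then equals

$$1+\|(V^TPP^TV)^{-1}V^TPP^TE\|_F^2\le1+\frac{144\eta^2}{(1-\theta)^2},$$

which is at most $1+\epsilon$ for large $K$. ∎

### D. Approximation Error

**Theorem 3.** *For $\theta,\beta\in(0,1)$ there is a constant $K=K(\theta,\beta)$ with the following property. Fix $A\in\mathbb R^{m\times n}$ and $1\le k\le\min(m,n)$. Run Algorithm 1 on noiseless data, with both fill factors at most $\theta$.*

*(a) If $k_1,k_2\ge Kk$, then with probability at least $1-\beta$,*

$$\|A-\hat A\|_F\le\frac6{\sqrt{1-\theta}}\,\|A-A_k\|_F. \tag{16}$$

*(b) If $0<\epsilon\le1$, $k_2\ge Kk/\epsilon$ and $k_1\ge Kk_2/\epsilon$, then with probability at least $1-\beta$,*

$$\|A-\tilde A\|_F\le(1+\epsilon)\|A-A_k\|_F. \tag{17}$$

*Proof.* Each part uses Lemma 1 twice, with failure probability $\beta/2$. The reductions are the usual ones [2], [12]. Let $U_k$ and $V_k$ contain the $k$ leading singular vectors of $A$, and put $E=A-A_k$.

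(a) Apply the lemma to $P_1$ with $V=U_k$ and $Z=A$. Let $\Pi=I-\hat V\hat V^T$. Since $P_1^TA_k$ has rank at most $k$, we have $\|B_1\Pi\|_F\le\|P_1^TE\|_F$. Hence (12) gives

$$\sqrt{\tfrac{1-\theta}2}\,\|A_k\Pi\|_F\le\|P_1^TA_k\Pi\|_F\le2\|P_1^TE\|_F\le4\|E\|_F.$$

It follows that

$$\|A\Pi\|_F^2=\|A_k\Pi\|_F^2+\|E\Pi\|_F^2\le\frac{33}{1-\theta}\|E\|_F^2.$$

Now condition on $P_1$. Apply (13) to $P_2$ with $V=\hat V$, $Z=A^T$ and $\epsilon=1/11$. This gives $\|A-\hat A\|_F^2\le\frac{12}{11}\|A\Pi\|_F^2$, which proves (16).

(b) Apply (13) to $P_2$ with $V=V_k$ and $Z=A^T$. The resulting approximation $B_2(V_k^TP_2)^\dagger V_k^T$ has its columns in the range of $Q$. Therefore

$$\|(I-QQ^T)A\|_F^2\le(1+\epsilon)\|E\|_F^2.$$

Now condition on $P_2$, and apply (13) to $P_1$ with $V=Q$ and $Z=A$. This contributes a second factor $1+\epsilon$ to the squared error. ∎

**Remark 4.** The sizes in (b) are of order $k/\epsilon$ and $k/\epsilon^2$. These are the orders for Gaussian matrices [2], [3]. Even in that case, this reconstruction formula needs order $k/\epsilon^2$ projections in total for its worst-case expected error [20].

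## III. EXAMPLES

### A. Example I: The Role of the Margin

Let $G=\mathbb Z_r\times\mathbb Z_w$ and $X=\{0,\dots,k-1\}\times\mathbb Z_w$. Let $V$ span the scenes on $X$ that depend only on the first coordinate. The fill factor is $k/r$. The case $k=r$ is the coupon-collector example of [8].

**Proposition 2.** *Suppose $r\to\infty$, $k/r\to\theta\in(0,1]$ and $k\le s\le\frac12r\log r$. With probability tending to one,*

$$\sigma_{\min}(SV)\le\sqrt{1-\theta}+o(1).$$

*If $k=r$, then with probability tending to one the measurements are singular on the span of $V$, whatever PSF is used.*

*Proof.* With probability tending to one, some value $i\in\mathbb Z_r$ is the first coordinate of no detector. The row of $\sqrt N HV$ at $x$ depends only on the first coordinate $j$ of $x$; call it $\phi_j^T$. If $k=r$, fewer than $k$ distinct rows are sampled, which proves the second claim.

In general, $\ell_\chi=k/r$ for the $r$ characters that are trivial on $\mathbb Z_w$, and $\ell_\chi=0$ for the others. By (24)–(26) below and a union bound, with probability tending to one,

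$$|\langle\phi_i,\phi_j\rangle-k\delta_{ij}|\le C\sqrt k\log r\quad\text{for all }i,j.$$

Put $u_i=\phi_i/\|\phi_i\|$. Since $H$ is orthogonal, $r^{-1}\sum_j\langle\phi_j,u_i\rangle^2=1$. The term $j=i$ contributes $\theta+o(1)$ to this average. For $j\ne i$ we have $\langle\phi_j,u_i\rangle^2=O(\log^2r)$.

By Hoeffding's inequality, the average of $\langle\phi_j,u_i\rangle^2\,1_{j\ne i}$ over the detectors is $1-\theta+o(1)$, simultaneously for all $i$. For a value $i$ that the detectors miss, this average equals $\|SVu_i\|^2$. ∎

When $s/k\to\infty$ within this range, Theorem 1 and Proposition 2 agree. The worst-case smallest singular value therefore tends to exactly $\sqrt{1-\theta}$.

Without margins, changing the reconstruction algorithm does not help. Suppose both sensors are as above with $k=r$, and let $A=VYV^T$ with $Y$ a Gaussian $k\times k$ matrix. Then $A$ has rank $k$. If $u$ and $v$ are null vectors for the two sensors, the data do not depend on the component of $Y$ along $uv^T$.

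### B. Example II: Regularly Spaced Detectors

The camera of [4] samples on a regular grid. In that case a fixed margin is not enough.

**Proposition 3.** *Let $G=\mathbb Z_N$ with $N=s\Delta$, and let the scene be an interval of $s_0\Delta$ pixels, so that its fill factor is $\theta=s_0/s$. Use the PSF (5), with detectors at the multiples of $\Delta$. For $2\le k\le\min(s,\Delta)$, some fixed $k$-dimensional space of scenes satisfies*

$$\mathbb E\,\sigma_{\min}^2(SV)\le\frac{4s}{\theta k^2}.$$

*Proof.* Let the columns of $V$ be $\Delta$-periodic within the scene. Let $T$ be translation by $\Delta$. Then $\|Tv-v\|^2\le2/s_0$ for each column $v$.

Convolution commutes with $T$, so $S(T-I)=\nabla S$, where $\nabla$ is the cyclic difference operator on $\mathbb R^s$. Also $\mathbb E\|Sv\|^2=\|v\|^2$ for every $v$, by (24). Hence $\mathbb E\|\nabla SV\|_F^2\le2k/s_0$.

The eigenvalues of $\nabla^T\nabla$ are $4\sin^2(\pi j/s)$. The $k$ smallest have sum at least $\sum_{i<k}4i^2/s^2\ge k^3/(2s^2)$. By Ky Fan's principle,

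$$\|\nabla SV\|_F^2\ge\sigma_{\min}^2(SV)\,\frac{k^3}{2s^2}.$$

Taking expectations proves the claim. ∎

A regular grid thus needs order $k^2$ detectors to keep the smallest singular value bounded below, whereas random placement needs order $k$.

## IV. CONCLUSIONS

Each projection in DRP can be carried out by one nonnegative PSF and $O(k)$ randomly placed detectors, provided a fixed fraction of the convolution period is empty. As the scene becomes small relative to the period, the bound on the smallest singular value approaches the Gaussian one, including its constant.

The guarantees hold for each fixed image, not for all images simultaneously. They assume noiseless data, and the offset in (7) lowers contrast, which matters under photon noise. The PSF has gray levels, and binary apertures are not covered. The probability bound in Theorem 1 has not been optimized and is informative only for large $s$.

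Two questions remain open. One is the exact worst-case value of $\sigma_{\min}$ when both $\theta\in(0,1)$ and $s/k$ are fixed. The other is whether correlated detector positions can remove the logarithm when there is no margin.

## APPENDIX A
## PROOF OF THEOREM 2

We add the samples one at a time while a lower barrier advances at constant speed. Whenever an eigenvalue comes within distance $d$ of the barrier, we raise it artificially. We then show that the total amount of raising is negligible.

**Parameters.** Put $\rho=\kappa/s$ and $\lambda_*=(\sqrt a-\sqrt\rho)^2$. We may assume that $\lambda_*>5\zeta$ and that the stated failure probability is below one. The latter gives $\tau/s\le\zeta$. Define

$$\alpha=\frac{\sqrt\rho}{\sqrt a-\sqrt\rho},\qquad b=\frac\kappa\alpha,\qquad \nu_0=\frac a{1+\alpha},\qquad \nu=\nu_0-4\zeta,$$

$$q=\Big\lceil\frac{4\log s}\zeta\Big\rceil,\qquad d=\frac{q\tau}\zeta.$$

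Then $\nu_0-b/s=\lambda_*$, so $0<\nu<1$. Also $(1+\zeta)^q\ge s^2$ and $\zeta^{-1}\le d\le5\tau\zeta^{-2}\log s$. Summing (10) over an orthonormal basis gives $ak\le\kappa$. Hence

$$k/b\le\alpha/a\le1/\nu_0\le1/\zeta. \tag{18}$$

**The process.** Start from $D_0=(b+d)I$. Given $D_j\succeq dI$, form $\tilde D_j$ by replacing each eigenvalue $\lambda$ of $D_j$ with $\max(\lambda-\nu,d)$. Set

$$D_{j+1}=\tilde D_j+\phi_{j+1}\phi_{j+1}^T,\qquad \Lambda_j=\tilde D_j-(D_j-\nu I).$$

Write $M_j=D_j^{-1}$ and $\tilde M_j=\tilde D_j^{-1}$. The matrix $\Lambda_j$ has eigenvalues in $[0,1]$ and is supported on the eigenspace where $\tilde D_j$ equals $d$. Comparing eigenvalues gives

$$\tilde M_j\preceq(1+\zeta)M_j,\qquad \tilde M_j\preceq M_j+\nu\tilde M_j^2,\qquad \operatorname{tr}\Lambda_j\le d^2\operatorname{tr}\tilde M_j^2. \tag{19}$$

Since $D_s\succeq dI$, summing the updates yields

$$\sum_{i=1}^s\phi_i\phi_i^T\ \succeq\ (\nu s-b)I-\sum_{j<s}\Lambda_j\ =\ s(\lambda_*-4\zeta)I-\sum_{j<s}\Lambda_j. \tag{20}$$

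It remains to show that $\sum_{j<s}\operatorname{tr}\Lambda_j\le\zeta s$ with the stated probability.

**The potential.** Let $\phi$ be a further independent copy, and define

$$\Psi_j=\mathbb E_\phi(\phi^TM_j\phi)^q.$$

Then $\Psi_0\le\alpha^q$. Let $J$ be the first index with $\Psi_J>s\alpha^q$, and let $J=\infty$ if there is none.

Condition on the first $j$ samples, and suppose $j<J$. By Markov's inequality, $\phi^TM_j\phi>(1+\zeta)\alpha$ has probability at most $1/s$. Outside this event, (19) gives $1+\phi^T\tilde M_j\phi\le(1+\zeta)^2(1+\alpha)$. For a unit vector $v$, put

$$Y_v=\frac{\min(\langle\phi_{j+1},v\rangle^2,\tau)}{1+\phi_{j+1}^T\tilde M_j\phi_{j+1}}\in[0,\tau].$$

Writing $\mathbb E_j$ for the conditional expectation, we obtain from (10) that

$$\mathbb E_jY_v\ge\frac{a-\tau/s}{(1+\zeta)^2(1+\alpha)}\ge\nu_0-3\zeta=\nu+\zeta. \tag{21}$$

Fix $u\ne0$, and put $F_j=u^TM_ju$ and $v=\tilde M_ju/\|\tilde M_ju\|$. The Sherman–Morrison formula and (19) give

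$$F_{j+1}\le F_j+\|\tilde M_ju\|^2(\nu-Y_v). \tag{22}$$

Let $t=q\|\tilde M_ju\|^2/F_j$. Since $\tilde M_j^2\preceq\tilde M_j/d\preceq2M_j/d$, we have $t\le2\zeta/\tau$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ then gives

$$\mathbb E_je^{-tY_v}\le1-t(1-\zeta)\,\mathbb E_jY_v\le1-t\nu,$$

where the last step uses (21) and $\nu+\zeta\le1$. By (22),

$$\mathbb E_jF_{j+1}^q\le F_j^q\,e^{t\nu}\,\mathbb E_je^{-tY_v}\le F_j^q.$$

Integrate this inequality over $u$ distributed as $\phi$. It follows that $\Psi_{\min(j,J)}$ is a nonnegative supermartingale, and so $\Pr(J\le s)\le1/s$.

**The total correction.** Sum (22) over an orthonormal basis and use (21). For $j<J$,

$$\mathbb E_j\operatorname{tr}M_{j+1}\le\operatorname{tr}M_j-\zeta\operatorname{tr}\tilde M_j^2.$$

Telescoping, and using (18) and (19), we get

$$\mathbb E\sum_{j<\min(s,J)}\operatorname{tr}\Lambda_j\le\frac{d^2}\zeta\operatorname{tr}M_0\le\frac{d^2}{\zeta^2}. \tag{23}$$

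Hence $\sum_{j<s}\operatorname{tr}\Lambda_j\le\zeta s$, except with probability at most

$$\frac1s+\frac{d^2}{\zeta^3s}\le\frac{26\,\tau^2(\log s)^2}{\zeta^7s}.$$

Together with (20), this proves (11). ∎

## APPENDIX B
## PROOF OF THEOREM 1

**A representation by signs.** Choose one character from each nonreal conjugate pair. Without changing the law of $h$, write its coefficient as $\xi_\chi=w_\chi(\varepsilon_\chi+i\varepsilon'_\chi)/\sqrt2$, with an independent uniform phase $w_\chi$ and independent uniform signs. Condition on the $w_\chi$.

The vectors $\sqrt{2/N}\operatorname{Re}(w_\chi\chi)$ and $-\sqrt{2/N}\operatorname{Im}(w_\chi\chi)$, together with the normalized real characters, form an orthonormal basis. Hence $\sqrt N\,h=O\varepsilon$, where $O$ is orthogonal and $\varepsilon$ is uniform on $\{\pm1\}^N$.

Define the permutation matrix $\Pi_x$ by $(\Pi_xv)(z)=v(x-z)$. The row of $\sqrt N H$ at $x$ is the transpose of $\Pi_xO\varepsilon$. The corresponding row of $\sqrt N HV$ is the transpose of

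$$\phi(x)=A_x\varepsilon,\qquad A_x=V^T\Pi_xO,\qquad A_xA_x^T=I_k. \tag{24}$$

For any fixed matrix $B$, direct expansion gives $\mathbb E\|B\varepsilon\|^2=\|B\|_F^2$ and $\mathbb E\|B\varepsilon\|^4\le3\|B\|_F^4$.

The matrix $\Pi_x\Pi_y^T$ is a translation, with eigenvalue $\chi(y-x)$ on $\chi$. Therefore

$$\operatorname{tr}(A_xA_y^T)=\sum_\chi\ell_\chi\chi(y-x)=\psi(x)^*\psi(y),\qquad \psi(x)=\big(\sqrt{\ell_\chi}\,\chi(x)\big)_\chi. \tag{25}$$

**Published tools.** We use three results.

1. The Hanson–Wright inequality [21] states that
$$\Pr\big(|\varepsilon^TB\varepsilon-\operatorname{tr}B|>t\big)\le2\exp\big(-c\min(t^2/\|B\|_F^2,\ t/\|B\|)\big). \tag{26}$$

2. Let $\mathcal A$ be a set of matrices, and let $\mathcal N(\mathcal A,u)$ be its covering number in operator norm. Let $d_F$, $d_o$ and $\Gamma$ be upper bounds for $\sup_{\mathcal A}\|B\|_F$, $\sup_{\mathcal A}\|B\|$ and $\int_0^\infty\sqrt{\log\mathcal N(\mathcal A,u)}\,du$. By [18, Theorem 3.1] and Dudley's entropy bound,
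$$\sup_{B\in\mathcal A}\big|\|B\varepsilon\|^2-\|B\|_F^2\big|\le C\big(\Gamma^2+d_F\Gamma+d_Fd_o\big)+t, \tag{27}$$
except with probability
$$2\exp\Big(-c\min\Big(\frac{t^2}{d_o^2(\Gamma+d_F)^2},\ \frac t{d_o^2}\Big)\Big).$$

3. For $p\ge2$, the Schatten $p$-norm has type 2 with constant $\sqrt{p-1}$ [22]. That is,
$$\mathbb E\Big\|\sum_i\varepsilon_iB_i\Big\|_{S_p}^2\le(p-1)\sum_i\|B_i\|_{S_p}^2. \tag{28}$$

**Step 1: a finite pool of detector positions.** Put $\mu=\mu(V)$ and

$$\zeta=\frac{\epsilon^2}{36},\qquad a=1-\mu-4\zeta,\qquad \kappa=k+\zeta^2s,\qquad \tau=\frac{C_0(\log s)^4}{\zeta^2},$$

where $C_0$ is a large absolute constant. If $as\le\kappa$, the right side of (9) is negative. We may therefore assume $as>\kappa$, so that $a>0$ and $k<s$. We may also assume $s\ge C\zeta^{-11}(\log s)^{10}$, since otherwise the probability bound is vacuous.

To remove all dependence on $N$, first draw $L=s^3$ independent uniform points $y_1,\dots,y_L$ of $G$. Then draw the $s$ detectors from this pool with replacement. Unless an index is repeated, which has probability at most $1/s$, the detectors have the required distribution. It therefore suffices to treat this two-stage procedure.

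For uniform $y$, orthogonality of $H$ and of the characters gives

$$\mathbb E_y\phi(y)\phi(y)^T=I,\qquad \mathbb E_y\psi(y)\psi(y)^*=\operatorname{diag}(\ell_\chi)\preceq\mu I.$$

Also $\mathbb E\|\phi(y)\|^4\le3k^2$ and $\|\psi(y)\|^2=k$. By Chebyshev's inequality in Frobenius norm, except with probability $4k^2/(\zeta^2L)\le4/(\zeta^2s)$,

$$\frac1L\sum_i\phi(y_i)\phi(y_i)^T\succeq(1-\zeta)I,\qquad \frac1L\sum_i\psi(y_i)\psi(y_i)^*\preceq(\mu+\zeta)I. \tag{29}$$

By (26), except with probability $2s^3e^{-c\zeta^4s}\le1/s$,

$$\max_i\|\phi(y_i)\|^2\le\kappa. \tag{30}$$

**Step 2: a uniform bound for concentrated test functions.** The second event in (29) does not involve $\varepsilon$. Fix a pool for which it holds. Let $\mathcal A$ be the set of matrices

$$B_g=\frac1L\sum_ig_iA_{y_i},\qquad\text{where}\quad \frac1L\sum_ig_i^2\le1\quad\text{and}\quad\frac1L\sum_i|g_i|\le\tau^{-1/2}. \tag{31}$$

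Clearly $\|B_g\|\le\tau^{-1/2}$. By (25) and (29),

$$\|B_g\|_F^2=\Big\|\frac1L\sum_ig_i\psi(y_i)\Big\|^2\le\mu+\zeta\le1.$$

The set $\mathcal A$ lies in $\tau^{-1/2}\mathcal K$, where $\mathcal K$ is the convex hull of the $2L$ matrices $\pm A_{y_i}$. Each of these has rank $k$ and norm one.

Write a point of $\mathcal K$ as the mean of a random choice among these matrices. By symmetrization and (28) with $p=2+\log k$, an average of $r$ independent choices has expected distance at most $C\sqrt{(\log s)/r}$ from that point in operator norm. There are at most $(2L)^r$ such averages. Combining this with the volume bound in dimension $L$, we get, for $0<u\le1$,

$$\log\mathcal N(\mathcal K,u)\le\min\big(Cu^{-2}(\log s)^2,\ L\log(1+2/u)\big).$$

Use the second estimate for $u<1/L$ and the first for $u\ge1/L$. Integration shows that we may take $\Gamma=C\tau^{-1/2}(\log s)^2=C\zeta/\sqrt{C_0}$.

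Now apply (27) with $d_F=1$, $d_o=\tau^{-1/2}$ and $t=\zeta$. For large $C_0$, except with probability $1/s$,

$$\sup_{B\in\mathcal A}\|B\varepsilon\|^2\le\mu+3\zeta<1. \tag{32}$$

**Step 3: verification of (10).** Suppose that (29), (30) and (32) hold. For a unit vector $u$, put

$$f_i=\langle\phi(y_i),u\rangle,\qquad W=\frac1L\sum_if_i^2\,1_{f_i^2>\tau}.$$

If $W>0$, the vector with entries

$$g_i=\frac{f_i\,1_{f_i^2>\tau}}{\max(W,\sqrt W)}$$

satisfies both constraints in (31), and $u^TB_g\varepsilon=\min(1,\sqrt W)$. Thus (32) forces $W\le\mu+3\zeta$. By (29),

$$\frac1L\sum_i\min(f_i^2,\tau)\ \ge\ 1-\zeta-W\ \ge\ a.$$

This holds for every unit vector $u$. Hence $\phi(y_i)$, with $i$ uniform on $\{1,\dots,L\}$, satisfies the hypotheses of Theorem 2.

**Step 4: conclusion.** We have $V^TS^TSV=s^{-1}\sum_{j=1}^s\phi(x_j)\phi(x_j)^T$. Theorem 2 therefore gives

$$\sigma_{\min}(SV)\ \ge\ \sqrt a-\sqrt{\kappa/s}-\sqrt{5\zeta}\ \ge\ \sqrt{1-\mu}-\sqrt{k/s}-\big(2\sqrt\zeta+\zeta+\sqrt{5\zeta}\big).$$

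The last bracket is at most $6\sqrt\zeta=\epsilon$. The total failure probability is at most

$$\frac3s+\frac4{\zeta^2s}+\frac{26\,\tau^2(\log s)^2}{\zeta^7s}\ \le\ \frac{C(\log s)^{10}}{\epsilon^{22}s}.$$

All these bounds are uniform in the phases $w_\chi$, so the conditioning on them can be removed. ∎
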